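# A Short Proof of the Error Bound for Adaptive Linear Input Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the high-probability error bound behind AdaL-IE, the input estimator of Curi, Levy and Krause [2018]. The original proof imports a concentration theorem for random vectors. We replace that theorem with a one-line recursion for the squared norm, and the variance constant improves by a factor of at least 12. We also determine the scope of the bound. It holds for every fixed choice of weights, even in closed loop, and for the optimized weights whenever the objective is deterministic. If the objective depends on the measured outputs, the optimized bound as printed can fail. In that case a variance factor of order $T$, the horizon, is sufficient and in general necessary.

## 1 Introduction

Input estimation recovers the inputs of a known dynamical system from its noisy outputs. Curi, Levy and Krause [2018], henceforth CLK, use it to imitate a teacher whose actions were not recorded. Their estimator is a weighted average of transformed measurements. Their main theorem, Proposition 2, bounds its squared error by a quadratic function of the weights, which can then be minimized.

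The bias part of this bound is the triangle inequality. The difficulty lies in the variance part, which contains a dimension-free Hoeffding inequality as a special case. A complete proof must therefore prove such an inequality.

The usual proofs of that inequality work with the norm of a sum. We work with its square, which is what the theorem asks about. Expanding the square leaves one scalar cross term, and a slowly growing denominator absorbs it.

### Related Work

**Input Estimation:** We keep the bias-variance decomposition of CLK, who adapted it from Anava and Levy [2016]. Both the first and the revised version of CLK cite Juditsky and Nemirovski [2008] and Kakade [2010] for the variance bound. Our references to their numbering follow the first version.

**Vector Concentration:** Several proofs of the imported inequality are known.

- Juditsky and Nemirovski [2008] smooth the norm, apply a scalar martingale inequality, and tune the smoothing parameter.
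- Pinelis [1994] builds a supermartingale from the hyperbolic cosine of the norm by estimating second derivatives.
- Kallenberg and Sztencel [1991] and Hayes [2005] reduce the problem to the plane.
- Juškevičius and Šileikis [2026] bound functions of the norm on a disc by affine functions, and so compare the sum with a sum of random signs.
- A common textbook argument applies the inequality of McDiarmid [1989] to the norm. In full, it needs a Doob martingale, Hoeffding's lemma, an optimized Chernoff bound, and a separate estimate of the mean.

Lemma 2 below is thus a known kind of inequality, and several of these works give sharper tails.

**Exponential Potentials:** Our scalar step is due to Hoeffding [1963]. The device of varying the coefficient of an exponential moment over time, so that it absorbs a cross term, comes from analyses of stochastic gradient descent [Harvey et al., 2019, Liu et al., 2023]. Potentials of the form $\exp(\|S\|^2/v)$ also appear in de la Peña et al. [2004] and McMahan and Orabona [2014].

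**Our Contribution:** We choose a potential for which the concentration argument becomes a single display, Equation (8). The resulting proof cites no concentration theorem. It needs no smoothing, differentiation, dimension reduction, or parameter optimization. A separate example shows that the one restriction we add to the printed statement cannot be dropped.

## 2 Background, Assumptions, and Problem Statement

This section fixes the model. Time-varying systems are treated in Section 3.3.

**Notation:** We write $\|\cdot\|$ for the Euclidean and spectral norms, $v[i]$ for an entry of a vector, and $\Delta_T$ for the probability simplex in $\mathbb R^T$.

**Linear Dynamical Systems.** The states and outputs satisfy

$$
x_0=\hat x_0+\epsilon_0,\qquad x_\tau=Ax_{\tau-1}+u_\tau+\epsilon_\tau,\qquad y_\tau=x_\tau+\nu_\tau\qquad(1\le\tau\le T).\tag{1}
$$

This is the indexing of Equation (2) of CLK, on which their proof is based.

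**Problem Statement:** For a fixed $t\in\{1,\dots,T\}$, we want to bound the error made in estimating $u_t$ from $y_1,\dots,y_T$.

### Assumptions

**Assumption 1.** For all $i$, $\|u_i-u_t\|\le L\,d(i,t)$, where the numbers $d(i,t)\ge0$ may be random.

**Assumption 2.** The vectors $\epsilon_0,\dots,\epsilon_T,\nu_1,\dots,\nu_T$ are independent, have mean zero, and have norm at most $b>0$.

**Assumption 3.** The matrix $A$ and the vector $\hat x_0$ are known and deterministic, and each $H_\tau=\sum_{i=0}^{\tau-1}A^i$ is invertible.

**Remark 1.** These are the hypotheses used in the proof of CLK, except that we do not need identically distributed noise. Assumption 1 includes their distance

$$
d(i,t)=|i-t|+\|y_i-y_t\|.\tag{2}
$$

In their revised version, an input first affects the next state. After shifting the input index, this is (1) with $\|y_{i-1}-y_{t-1}\|$ in (2), so it is covered too. We call this the delayed form of (2).

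## 3 Error Bound for the Adaptive Linear Input Estimator

We recall the estimator, state the bound, and then extend it.

### 3.1 Estimator architecture

For weights $\alpha\in\Delta_T$, the estimator and its squared error are

$$
\hat u(\alpha)=\sum_{\tau=1}^T\alpha[\tau]z_\tau,\qquad z_\tau=H_\tau^{-1}(y_\tau-A^\tau\hat x_0),\qquad \operatorname{err}(\alpha)=\|\hat u(\alpha)-u_t\|^2.
$$

Put $F_\tau=H_\tau^{-1}$ and $G_{\tau i}=H_\tau^{-1}A^{\tau-i}$ for $0\le i\le\tau$, with $G_{\tau i}=0$ for $i>\tau$. Unrolling (1) and using $\sum_{i=1}^\tau G_{\tau i}=I$ gives

$$
z_\tau-u_t=\underbrace{\sum_{i=1}^\tau G_{\tau i}(u_i-u_t)}_{\text{bias}}+\underbrace{\sum_{i=0}^\tau G_{\tau i}\epsilon_i+F_\tau\nu_\tau}_{\text{noise}}.\tag{3}
$$

### 3.2 Optimization Problem

The two parts of (3) are measured by

$$
q_t[\tau]=\sum_{i=1}^\tau d(i,t)\|G_{\tau i}\|,\qquad
Q[\tau,\tau']=\sum_{i=0}^{\min\{\tau,\tau'\}}\|G_{\tau i}\|\,\|G_{\tau' i}\|+\|F_\tau\|^2\,\mathbb 1[\tau=\tau'].\tag{4}
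$$

For $\kappa>0$, define the objective

$$
J_\kappa(\alpha)=2\,\alpha^\top\big(\kappa b^2Q+L^2q_tq_t^\top\big)\alpha .
$$

The objective of CLK, with their constant $V=36b^2$, is $J_\kappa$ at

$$
\kappa_{\rm CLK}=36\big(1+\sqrt{\log\delta^{-1}}\big)^2\ \ge\ 12\cdot3\big(1+\log\delta^{-1}\big).
$$

In the text we follow, their Equation (8) has an extra factor $\min\{\tau,\tau'\}$ before the sum defining $Q$. The revised version does not. This factor only enlarges $J_\kappa$, so our upper bounds cover both forms.

The following lemma controls the noise.

**Lemma 2.** *Let $X_1,\dots,X_n$ be independent mean-zero vectors in a Euclidean space, with $\|X_k\|\le m_k$ for constants $m_k$. If $\sigma^2=\sum_km_k^2>0$, then*

$$
\mathbb E\exp\left(\frac{\|X_1+\dots+X_n\|^2}{3\sigma^2}\right)\le e .
$$

**Proposition 3.** *Let Assumptions 1–3 hold, let $\delta\in(0,1)$, and let $\kappa\ge3(1+\log\delta^{-1})$. In particular, $\kappa=\kappa_{\rm CLK}$ is allowed.*

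*(i) For each fixed $\alpha\in\Delta_T$, we have $\operatorname{err}(\alpha)\le J_\kappa(\alpha)$ with probability at least $1-\delta$. The inputs and $q_t$ may depend on the noise in any way.*

*(ii) If $q_t$ is deterministic and $\alpha^*$ minimizes $J_\kappa$, then with probability at least $1-\delta$,*

$$
\min_{\alpha\in\Delta_T}\operatorname{err}(\alpha)\ \le\ \operatorname{err}(\alpha^*)\ \le\ \min_{\alpha\in\Delta_T}J_\kappa(\alpha).\tag{5}
$$

*(iii) For arbitrary $q_t$, (5) holds almost surely when $\kappa$ is replaced by $2T+1$.*

Both statements are proved in Appendix A.

Part (i) is the estimate that the proof of CLK establishes, and part (ii) is their Proposition 2. They do not state the condition on $q_t$. However, their concentration step treats the weights as fixed, whereas the minimizer is generally random when $q_t$ is. Section 4 shows that their proposition is false if no such condition is imposed.

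**Open-loop inputs.** Suppose the input is $L$-Lipschitz in time alone. Then (ii) applies with $d(i,t)=|i-t|$. Passing to the distance (2) only enlarges $J_\kappa$, so $\min\operatorname{err}\le\min J_\kappa$ holds for that distance too, with the same probability.

### 3.3 Extension to time-varying dynamical systems

Consider the system

$$
x_\tau=A_{\tau-1}x_{\tau-1}+u_\tau+\epsilon_\tau,\qquad y_\tau=C_\tau x_\tau+\nu_\tau,
$$

with deterministic matrices and $C_\tau^\dagger C_\tau=I$. As in the appendix of CLK, any input matrix $B_\tau$ is absorbed into $u_\tau$, and Assumption 1 refers to this effective input. Let $\Phi(\tau,i)=A_{\tau-1}\cdots A_i$ and $\Phi(\tau,\tau)=I$, and assume that $H_\tau=\sum_{i=1}^\tau\Phi(\tau,i)$ is invertible. Set

$$
G_{\tau i}=H_\tau^{-1}\Phi(\tau,i),\qquad F_\tau=H_\tau^{-1}C_\tau^\dagger,\qquad z_\tau=F_\tau\big(y_\tau-C_\tau\Phi(\tau,0)\hat x_0\big).
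$$

Since $x_\tau=\Phi(\tau,0)x_0+\sum_{i=1}^\tau\Phi(\tau,i)(u_i+\epsilon_i)$, identity (3) is unchanged. Our proof uses the dynamics only through (3), so Proposition 3 holds as stated. If $b$ also bounds $\|C_\tau^\dagger\nu_\tau\|$, we may treat $C_\tau^\dagger\nu_\tau$ as the measurement noise and write $\|H_\tau^{-1}\|$ for $\|F_\tau\|$ in (4), as CLK do.

For nonlinear systems, the proof of CLK passes to this model, omits the linearization error, and treats the matrices as fixed. Our result covers the same linearized model.

## 4 Weights That Depend on the Outputs

In closed loop, the distance (2) favours times at which the noise resembles the noise near time $t$. Averaging over those times makes $\alpha^\top Q\alpha$ small, but the noise does not cancel.

**Proposition 4.** *Let $T=4K+3$ for an integer $K\ge640$, and let $t=3$. There is a two-dimensional system (1) with linear feedback that satisfies Assumptions 1–3 with $L=2$, both for the distance (2) and for its delayed form. For either distance, and for every $\kappa\le T/25000$,*

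$$
\mathbb P\Big(\min_{\alpha\in\Delta_T}\operatorname{err}(\alpha)>\min_{\alpha\in\Delta_T}J_\kappa(\alpha)\Big)>\frac1{10}.
$$

The proof is in Appendix B, and each noise sequence in it is i.i.d. At $\delta=1/10$ we have $\kappa_{\rm CLK}<240$, so the unrestricted statement fails for these $T$ once $T\ge6\cdot10^6$. The example also shows that the order $T$ in Proposition 3(iii) is optimal.

## 5 Conclusion

The error bound for AdaL-IE follows from the triangle inequality, the expansion of a square, convexity of the exponential, and Markov's inequality. The same proof covers time-varying systems and lowers the variance constant. When the weights are optimized using closed-loop outputs, no constant independent of the horizon works in general.

## Appendix A: Proof of Proposition 3

**Proof of Lemma 2.** Let $Z$ be a real mean-zero variable with $|Z|\le c$, where $c>0$. Convexity gives $e^Z\le\cosh c+(Z/c)\sinh c$. Taking expectations and using $(2j)!\ge2^jj!$, we get

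$$
\mathbb Ee^Z\le\cosh c\le e^{c^2/2}.\tag{6}
$$

This also holds when $c=0$. Now put

$$
S_k=\sum_{i\le k}X_i,\qquad R_k=\|S_k\|^2+\sum_{i>k}m_i^2,\qquad v_k=\sigma^2+2\sum_{i\le k}m_i^2 .
$$

Expanding the square gives

$$
R_k\le R_{k-1}+2\langle S_{k-1},X_k\rangle.\tag{7}
$$

Given $X_1,\dots,X_{k-1}$, the inner product has mean zero and absolute value at most $m_k\sqrt{R_{k-1}}$. By (7), and by (6) with $c=2m_k\sqrt{R_{k-1}}/v_k$,

$$
\mathbb E\big[e^{R_k/v_k}\,\big|\,X_1,\dots,X_{k-1}\big]\ \le\ \exp\left(R_{k-1}\,\frac{v_k+2m_k^2}{v_k^2}\right)\ \le\ e^{R_{k-1}/v_{k-1}}.\tag{8}
$$

The last step holds because $(v_k+2m_k^2)\,v_{k-1}=v_k^2-4m_k^4\le v_k^2$. Hence $\mathbb Ee^{R_n/v_n}\le e^{R_0/v_0}=e$. Since $R_n=\|S_n\|^2$ and $v_n=3\sigma^2$, this is the claim. ∎

**Proof of Proposition 3.** Average (3) with the weights $\alpha$. By Assumption 1, the averaged bias has norm at most $L\alpha^\top q_t$. Therefore

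$$
\operatorname{err}(\alpha)\le2L^2(\alpha^\top q_t)^2+2\|S\|^2,\qquad
S=\sum_{i=0}^T\Big(\sum_{\tau=1}^T\alpha[\tau]G_{\tau i}\Big)\epsilon_i+\sum_{\tau=1}^T\alpha[\tau]F_\tau\nu_\tau .\tag{9}
$$

The $2T+1$ summands of $S$ have norms at most $b\sum_\tau\alpha[\tau]\|G_{\tau i}\|$ and $b\,\alpha[\tau]\|F_\tau\|$, respectively. By (4), the squares of these bounds add up to $\sigma^2=b^2\alpha^\top Q\alpha>0$.

For fixed $\alpha$, the summands are independent and have mean zero. Lemma 2 and Markov's inequality give

$$
\mathbb P\big(\|S\|^2>\kappa\sigma^2\big)\le e^{1-\kappa/3}\le\delta .
$$

Together with (9), this proves (i). If $q_t$ is deterministic, then so is $\alpha^*$, and (ii) is (i) at $\alpha=\alpha^*$. Finally, Cauchy–Schwarz gives $\|S\|^2\le(2T+1)\sigma^2$ for all $\alpha$ at once, which proves (iii). ∎

## Appendix B: Proof of Proposition 4

**The system.** Let $b=30T$, and let $w_0,\dots,w_T$ be independent and uniform on $\{-b,b\}$. With $y_0=x_0$, take

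$$
A=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad \hat x_0=0,\qquad \epsilon_i=(0,w_i),\qquad \nu_\tau=0,\qquad u_\tau=-2Ay_{\tau-1}.
$$

For $\tau\ge1$, Equation (1) gives

$$
y_\tau=(-w_{\tau-1},w_\tau),\qquad u_\tau=(-2w_{\tau-1},0)=(2y_\tau[1],0).
$$

Thus $u_\tau$ is a 2-Lipschitz function of $y_{\tau-1}$, and also of $y_\tau$. Assumption 1 holds with $L=2$ for both distances. Since $A^2=0$, we have $H_1=I$ and $H_\tau^{-1}=I-A$ for $\tau\ge2$.

**The error is always large.** We have $z_1=(-w_0,w_1)$ and $z_\tau=(-w_{\tau-1}-w_\tau,\,w_\tau)$ for $\tau\ge2$. For $\ell=(2,1)$, it follows that $|\langle\ell,z_\tau\rangle|\le3b$ for every $\tau$, whereas $|\langle\ell,u_t\rangle|=4b$. Since $\|\ell\|^2=5$,

$$
\operatorname{err}(\alpha)\ge b^2/5\qquad\text{for every }\alpha\in\Delta_T.\tag{10}
$$

**The objective is often small.** Call $\tau\in\{7,11,\dots,4K+3\}$ *good* if $w_{\tau-3}=\dots=w_\tau=b$. The number $N$ of good times is binomial with parameters $K$ and $1/16$. Chebyshev's inequality gives $\mathbb P(N<K/32)\le64/K\le1/10$. Since $N$ is independent of $w_1,w_2,w_3$, the event

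$$
w_1=w_2=w_3=b,\qquad N\ge K/32
$$

has probability at least $9/80>1/10$. We work on this event.

For good $\tau$, the outputs $y_{\tau-2},y_{\tau-1},y_\tau,y_2,y_3$ all equal $(-b,b)$. Hence $d(\tau,3)$ and $d(\tau-1,3)$ are at most $T$, for both distances. The only nonzero matrices $G_{\tau i}$ are $G_{\tau\tau}=F_\tau=I-A$, of norm at most 2, and $G_{\tau,\tau-1}=A$, of norm 1. Therefore

$$
q_3[\tau]\le3T,\qquad Q[\tau,\tau]\le9,\qquad Q[\tau,\tau']=0\quad\text{for distinct good }\tau,\tau'.
$$

Let $\alpha$ be uniform on the good times. Using $\kappa\le T/25000\le K/5000$ and $b=30T$, we get

$$
J_\kappa(\alpha)\le\frac{18\kappa b^2}{N}+72T^2\le\Big(\frac{576}{5000}+\frac{72}{900}\Big)b^2<\frac{b^2}5 .
$$

Comparing with (10) proves the proposition. ∎

**The larger form of $Q$.** The extra factor $\min\{\tau,\tau'\}$ noted in Section 3.2 does not prevent the failure. With that factor, $Q[\tau,\tau]\le9\tau$ for good $\tau$. Put $W=\sum_{\tau\text{ good}}1/\tau$ and take $\alpha[\tau]=1/(\tau W)$ on the good times. Then $\alpha^\top Q\alpha\le9/W$. As $K\to\infty$, the mean of $W$ diverges and its variance stays bounded, so $W\to\infty$ in probability. For any fixed $\kappa$, we therefore have $\min J_\kappa<b^2/5$ with probability at least $1/8-o(1)$.
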